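# Convergence of the whole sequence in smooth multiobjective optimization over polytopes: an algorithm and its cost

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C29, 90C26, 90C60, 65K05

**Keywords:** Multiple objective programming; Joint decreasing direction; Linear programming; Convergence of iterates; Evaluation complexity

## Abstract

We give a deterministic algorithm for multiobjective problems with continuously differentiable objectives on a polytope. All its subproblems are linear programs. Its iterates are feasible, decrease every objective whenever they move, and converge to a single substationary point. No convexity, Łojasiewicz inequality or nondegeneracy is assumed. On unbounded polyhedra a restarted version converges whenever its iterates are bounded.

For Lipschitz gradients and fixed dimension $n\ge2$, the algorithm with a coarser search mesh still converges, and it reaches an $\varepsilon$-substationary iterate within $O(\varepsilon^{-2}+\varepsilon^{-(n-1)/2}\log^{2n-1}(1/\varepsilon))$ evaluations. We also prove that no deterministic first-order method whose iterates converge on all such problems has complexity $o(\varepsilon^{-(n-1)/2})$. Our bound is therefore optimal up to a logarithmic factor for $n\ge5$. For deterministic methods, the usual bound $O(\varepsilon^{-2})$ is compatible with guaranteed convergence when $n\le4$ and incompatible with it when $n\ge6$.

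## 1. Introduction

Descent methods for multiobjective optimization improve all objectives simultaneously, without fixing weights in advance. Their search directions can be obtained from linear programs, see Fliege and Svaiter (2000), Illés and Lovics (2018), Assunção et al. (2021) and Della Santa (2024). Grad et al. (2026) proposed algorithms of this kind for unconstrained, sign constrained and linearly constrained problems. Their main results (Theorems 4.2, 5.3 and 6.3) assert that, for continuously differentiable objectives, every accumulation point of the iterates is substationary. As we show in Section 3, this requires a restriction on the choice of the direction. With a suitable choice the conclusion is known, for instance for the conditional gradient method of Assunção et al. (2021).

A statement about accumulation points does not say that the iterates settle down. Convergence of the whole sequence has been proved under convexity or quasiconvexity (Graña-Drummond and Svaiter, 2005; Bello Cruz et al., 2011) and, for one objective, under Łojasiewicz-type inequalities (Absil et al., 2005; Attouch et al., 2013). For general smooth functions, particular methods are known to have bounded nonconvergent trajectories, see Absil et al. (2005), Bolte and Pauwels (2022) and Besançon and Le (2026). Nonconvex complexity results, such as the $O(\varepsilon^{-2})$ bound of Fliege et al. (2019) or the recent bounds of Santa Cruz Calderón et al. (2026), count the steps needed to reach one approximately stationary point.

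Our aim is to replace "every accumulation point" by "the limit", with no further assumption on the objectives, and to determine what this costs. We prove three results.

1. For continuously differentiable objectives on a polytope, which is the setting of Theorem 6.3 of Grad et al. (2026), Algorithm 4.1 generates a feasible monotone sequence that converges to a substationary point (Theorem 4.3).
2. For Lipschitz gradients and fixed $n\ge2$, it needs $O(\varepsilon^{-2}+\varepsilon^{-(n-1)/2}\log^{2n-1}(1/\varepsilon))$ evaluations with a suitable mesh (Theorem 6.1).
3. For $n\ge2$, every deterministic first-order method that converges on all problems with Lipschitz gradients needs $\Omega(\varepsilon^{-(n-1)/2})$ evaluations in the worst case (Theorem 6.3 and Corollary 6.4).

The algorithm adds a relocation step to linear programming based descent. This step samples a few hyperplane sections of the feasible set, at a cost exponential in $n$. The third result shows that an exponent growing linearly with $n$ cannot be avoided.

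Several ingredients come from earlier work. The descent steps use the subproblem of Assunção et al. (2021). Confining a trajectory by sampling hyperplanes is the idea behind the methods of Vavasis (1993), Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023), which treat one objective and a tolerance fixed in advance. Preferring the first surviving cube in a fixed order is the leftmost branch argument of computability theory, see Soare (2016). The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin (1983), and hiding a narrow valley from the queries goes back to Vavasis (1993).

It is not surprising that exhaustive search can be made to produce a convergent sequence. The contribution here is to obtain convergence together with descent in every objective and the optimal exponent for $n\ge5$. We know of no earlier complexity lower bound derived from the requirement that the iterates converge.

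Section 2 collects basic facts, and Section 3 discusses existing algorithms. The new algorithm is analyzed in Section 4 and extended to unbounded feasible sets in Section 5. Section 6 contains the complexity bounds, and Section 7 concludes.

We write $u\leqq v$ and $u<v$ for componentwise inequalities, $e$ for the all-one vector, $e^1$ for the first unit vector and $s_+=\max\{s,0\}$. The maximum norm is $\|\cdot\|$, the $\ell_1$-norm is $\|\cdot\|_1$ and the Euclidean norm is $|\cdot|$. The closed Euclidean ball with center $a$ and radius $\rho$ is $B(a,\rho)$. The Jacobian of $F$ is $JF$, and $S_m$ is the unit simplex of $\mathbb R^m$.

## 2. Basic results in multiobjective optimization

We consider the multiobjective optimization problem (MOP)

$$\operatorname{Min}\ F(x),\qquad x\in\mathcal P, \tag{LMOP}$$

where $\mathcal P$ is a nonempty polyhedron and $F=(F_1,\dots,F_m)^T$ is continuously differentiable on an open set containing $\mathcal P$.

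**Definition 2.1.** A point $x\in\mathcal P$ is *substationary* if there is $w\in S_m$ with $w^TJF(x)(y-x)\ge0$ for all $y\in\mathcal P$. It is *weakly Pareto efficient* if no $y\in\mathcal P$ satisfies $F(y)<F(x)$.

Substationarity is the Karush–Kuhn–Tucker condition used in Theorem 6.1 of Grad et al. (2026). At an interior point it reads $w^TJF(x)=0$. If all $F_i$ are convex, a substationary point minimizes $w^TF$ and is therefore weakly Pareto efficient.

Except in Example 3.1 and Section 5, we assume $\mathcal P\subseteq[0,1]^n$. Every polytope can be brought to this form by eliminating the equality constraints and rescaling, so $n$ may be taken to be its dimension. For $x\in\mathcal P$, let $\theta(x)$ be the optimal value of

$$\max\ q_0\quad\text{s.t.}\quad JF(x)q+q_0e\leqq0,\quad x+q\in\mathcal P. \tag{LP$(x)$}$$

We call $x$ *$\varepsilon$-substationary* if $\theta(x)\le\varepsilon$.

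**Lemma 2.1.** *The function $\theta$ is continuous and nonnegative. It vanishes exactly at the substationary points.*

**Proof.** By the minimax theorem,

$$\theta(x)=\max_{y\in\mathcal P}\min_i\nabla F_i(x)^T(x-y)=\min_{w\in S_m}\max_{y\in\mathcal P}w^TJF(x)(x-y).$$

The first expression is continuous in $x$ because $\mathcal P$ is compact, and $y=x$ shows that it is nonnegative. The second gives the last assertion. □

Let $\omega(h)$ be the maximum of $\|\nabla F_i(x)-\nabla F_i(y)\|_1$ over all $i$ and all $x,y\in\mathcal P$ with $\|x-y\|\le h$. Then $\omega(h)\to0$ as $h\to0$, and

$$|F_i(y)-F_i(x)-\nabla F_i(x)^T(y-x)|\le h\,\omega(h)\qquad(x,y\in\mathcal P,\ \|x-y\|\le h). \tag{1}$$

The gradients are *$L$-Lipschitz* if $\omega(h)\le Lh$ for all $h$, where $L>0$.

## 3. Algorithms based on joint decreasing directions

The algorithms of Grad et al. (2026) take any feasible direction $q$ with $JF(x^k)q\leqq-e$. They shorten it if necessary and backtrack until the step $s$ satisfies

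$$F(x^k+s)\leqq F(x^k)+\beta JF(x^k)s, \tag{2}$$

where $\beta\in(0,1)$. This much freedom allows convergence to a point that is not substationary.

**Example 3.1.** On $\mathbb R^3$ let $F_1(x)=\frac12|x-e^1|^2$, $F_2(x)=\frac12|x+e^1|^2$ and $x^0=(3,3,3)^T$. Off the first coordinate axis $JF(x)$ has rank two, so $JF(x)q=-e$ has a whole line of solutions. At iteration $k$ choose a solution $q^k$ with $|q^k|\ge2^{k+2}$.

For $s=\lambda q^k$ with $\lambda>0$, condition (2) says $-\lambda+\frac12\lambda^2|q^k|^2\le-\beta\lambda$. Hence $|s|\le2(1-\beta)/|q^k|<2^{-k-1}$. The iterates stay in $B(x^0,1)$ and converge to some $\bar x$ in this ball. Since $JF(\bar x)(-\bar x)<0$, the limit is not substationary.

The same run occurs under the constraints $x\geqq0$. It also occurs after adding a slack variable $x_4\ge0$ with $x_1+\dots+x_4=12$, because all four coordinates stay positive. Thus Theorems 4.2, 5.3 and 6.3 of Grad et al. (2026) fail as stated. Their proofs infer that the directions are bounded from the fact that the step sizes and the steps tend to zero, and this inference is not valid.

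If $(q,\theta(x))$ solves LP$(x)$ and $\theta(x)>0$, then $q/\theta(x)$ is one of the directions admitted by those algorithms. We use this choice. It gives the conditional gradient direction, with which all accumulation points are substationary (Assunção et al., 2021). To obtain a single limit we add a second kind of step.

## 4. New algorithm for solving linearly constrained multiobjective optimization problems

The algorithm works in levels $\ell=1,2,\dots$, with parameters

$$\varepsilon_\ell=2^{-\ell},\qquad r_\ell=\ell^{-2},\qquad \eta_\ell=\frac{\beta\varepsilon_\ell r_\ell}{4\ell}.$$

At level $\ell$ it descends from the current iterate until it either finds an $\varepsilon_\ell$-substationary point or has moved a distance $r_\ell$. Moves of the first kind have finite total length. After a move of the second kind, every objective has dropped by at least $\beta\varepsilon_\ell r_\ell$. Up to half of this gain is then spent on moving to a preferred location.

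### 4.1. The relocation step

A *cube of depth $d$* is one of the $2^{nd}$ closed dyadic subcubes of $[0,1]^n$ with side $2^{-d}$. The cube $[0,1]^n$ has index $0$. The $2^n$ children of a cube with index $I$ receive the indices $2^nI,\dots,2^nI+2^n-1$ in some fixed order. Thus a strict inequality between the indices of two cubes of equal depth is inherited by their descendants of equal depth.

The *cross* $X(C)$ of a cube $C$ is the union of its $n$ sections by the axis-parallel hyperplanes through its center. For each $y\in[0,1]^n$ we fix a nested chain $C_0(y)\supset C_1(y)\supset\cdots$ of cubes containing $y$, where $C_d(y)$ has depth $d$.

Let $D_\ell$ be the largest integer $D\ge0$ with $D2^{nD}\le\ell$. Then $D_\ell\to\infty$ and $2^{D_\ell}\le\ell$. The *mesh size* $h_\ell$ is the largest power of two not exceeding

$$\text{(M1)}\quad 2^{-\ell}\ell^{-3}\qquad\text{or}\qquad\text{(M2)}\quad 2^{-\ell/2}\ell^{-2}.$$

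In both cases $h_\ell\le2^{-D_\ell}$. Dyadic cubes with side $h_\ell$ are called *mesh cubes*. Rule (M1) is intended for arbitrary continuously differentiable objectives, and (M2) for Lipschitz gradients. In either situation

$$h_\ell\,\omega(h_\ell)<\eta_\ell/2\qquad\text{for all large }\ell. \tag{3}$$

Indeed, $h_\ell\omega(h_\ell)/\eta_\ell$ is at most $4\omega(h_\ell)/\beta$ under (M1), and at most $4L/(\beta\ell)$ under (M2). The algorithm needs to know neither $\omega$ nor $L$.

Given $y\in\mathcal P$ and $\ell$, a *candidate* is a pair $(d,E)$ such that $0\le d<D_\ell$ and $E\subseteq C_d(y)$ is a mesh cube meeting both $X(C_d(y))$ and $\mathcal P$. Its *rank* is

$$d\,2^{nD_\ell}+\big(\text{index of the cube of depth }D_\ell\text{ that contains }E\big).$$

This is an integer between $0$ and $\ell-1$. Ranks order the candidates first by $d$ and then by index.

When a mesh cube $E$ is first needed, we choose an *anchor* $a_E\in E\cap\mathcal P$ by linear programming and store $F(a_E)$ and $JF(a_E)$. For each candidate we solve

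$$\min\ \tau\quad\text{s.t.}\quad F(a_E)+JF(a_E)(z-a_E)\leqq F(y)+\tau e,\quad z\in E\cap\mathcal P. \tag{4}$$

The optimal value $\tau_E$ and an optimal $z_E$ are the *value* and the *point* of the candidate. There is also a *default option*, with value $0$, point $y$ and rank $\ell$. The *winner* is a candidate, or the default option, that minimizes

$$\text{value}+\eta_\ell\cdot\text{rank}.$$

---

**Algorithm 4.1** Descent with relocation for linearly constrained MOPs

**[Step 1]** take $x^0\in\mathcal P$, $0<\beta<1$, $k=0$, $\ell=1$, $t=1$

**[Step 2]** let $y=x^k$ and $t\leftarrow\min\{t,r_\ell\}$

**[Step 3]** compute an optimal solution $(q,\theta(y))$ of LP$(y)$; if $\theta(y)\le\varepsilon_\ell$, let $x^{k+1}=y$, $k\leftarrow k+1$, $\ell\leftarrow\ell+1$ and go to Step 2

**[Step 4]** while $F(y+tq)\leqq F(y)-\beta t\theta(y)e$ fails, halve $t$; then let $y\leftarrow y+tq$; if $\|y-x^k\|<r_\ell$, go to Step 3

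**[Step 5]** let $z$ be the point of the winner for $y$ and $\ell$; if $F(z)\leqq F(y)+2\ell\eta_\ell e$, let $x^{k+1}=z$, otherwise let $x^{k+1}=y$; let $k\leftarrow k+1$ and go to Step 2

---

An iteration is *short* if it ends in Step 3 and *long* if it ends in Step 5. For iteration $k$, let $\ell_k$ be its level, $y^k$ the last value of $y$, and $s_k$ the sum of the step sizes accepted in Step 4. If an iterate is substationary, the sequence is constant from then on.

### 4.2. Convergence

**Lemma 4.1.** *Algorithm 4.1 is well defined and evaluates $F$ only on $\mathcal P$. Each level consists of finitely many long iterations followed by one short iteration. For all $k$,*

$$F(x^{k+1})\leqq F(x^k)-\tfrac\beta2\,\varepsilon_{\ell_k}s_k\,e,\qquad \|y^k-x^k\|\le2r_{\ell_k}. \tag{5}$$

*In particular, $F(x^{k+1})<F(x^k)$ whenever $x^{k+1}\ne x^k$.*

**Proof.** Since $t\le1$ and $y+q\in\mathcal P$, the point $y+tq$ is feasible. Since $\mathcal P\subseteq[0,1]^n$, we have $\|tq\|\le t$. By (1),

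$$F(y+tq)\leqq F(y)-t\theta(y)e+t\omega(t)e.$$

In Step 4 we have $\theta(y)>\varepsilon_\ell$, so

$$\text{the test in Step 4 is passed whenever }\omega(t)\le(1-\beta)\varepsilon_\ell. \tag{6}$$

Thus $t$ is bounded away from zero within a level. Each accepted step lowers every objective by at least $\beta\varepsilon_\ell t$. As $F$ is bounded on $\mathcal P$, each iteration is finite.

We obtain $F(y^k)\leqq F(x^k)-\beta\varepsilon_\ell s_ke$, which gives the first part of (5) for a short iteration. In a long iteration $s_k\ge\|y^k-x^k\|\ge r_\ell$. Step 5 raises each objective by at most $2\ell\eta_\ell=\beta\varepsilon_\ell r_\ell/2\le\beta\varepsilon_\ell s_k/2$, so the same inequality holds. The second part of (5) follows from $t\le r_\ell$ and the distance test in Step 4.

Finally, every long iteration at level $\ell$ lowers $F_1$ by at least $\beta\varepsilon_\ell r_\ell/2$, so there are only finitely many of them. □

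The next lemma says that no candidate of smaller rank than the winner contains a feasible point that is as good as the new iterate.

**Lemma 4.2.** *Let iteration $k$ be long, and suppose that $h_\ell\omega(h_\ell)<\eta_\ell/2$ for $\ell=\ell_k$. Then $x^{k+1}$ is the point of the winner. If $(d',E')$ is a candidate and some $u\in E'\cap\mathcal P$ satisfies $F(u)\leqq F(x^{k+1})$, then the rank of the winner is at most the rank of $(d',E')$.*

**Proof.** Put $\Psi(x)=\max_i\,(F_i(x)-F_i(y^k))$. Let $\tau$, $z$ and $j$ be the value, point and rank of the winner. By (1) and (4), $\Psi(z)<\tau+\eta_\ell/2$. This also holds for the default option.

Comparison with the default option gives $\tau\le\ell\eta_\ell$. Hence $\Psi(z)\le2\ell\eta_\ell$, and so $x^{k+1}=z$.

Let $j'$ be the rank of $(d',E')$. Using (1) again,

$$\tau_{E'}<\Psi(u)+\eta_\ell/2\le\Psi(z)+\eta_\ell/2<\tau+\eta_\ell.$$

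Together with $\tau+\eta_\ell j\le\tau_{E'}+\eta_\ell j'$, this yields $j<j'+1$. Ranks are integers, so $j\le j'$. □

**Theorem 4.3.** *Let $\mathcal P\subseteq[0,1]^n$ be a nonempty polytope and let $F$ be continuously differentiable. Use the mesh (M1), or use (M2) if the gradients are Lipschitz. Then, for every $x^0\in\mathcal P$ and all choices of optimal solutions of the subproblems, the sequence $\{x^k\}$ generated by Algorithm 4.1 converges to a substationary point of (LMOP). If $F$ is convex, the limit is weakly Pareto efficient.*

**Proof.** By Lemma 4.1, $\ell_k\to\infty$, and level $\ell$ ends with an iterate satisfying $\theta\le\varepsilon_\ell$. By Lemma 2.1, it suffices to prove that $\{x^k\}$ converges.

There is one short iteration per level, and its length is less than $r_\ell$. The short iterations therefore have finite total length. If there are finitely many long iterations, we are done. Otherwise it is enough to show that the points $x^{k+1}$ produced by long iterations converge, because the total length of the short iterations after iteration $k$ tends to zero.

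The vectors $F(x^k)$ decrease to a limit $F^*$. The compact set

$$\Omega=\{x\in\mathcal P:\ F(x)\leqq F^*\}$$

contains every accumulation point of $\{x^k\}$, so $\operatorname{dist}(x^k,\Omega)\to0$. By (3), Lemma 4.2 applies to all sufficiently late long iterations.

Call a cube $C$ of depth $d$ *trapping* if the following two conditions hold:

- $x^k\in C$ and $C_d(y^k)=C$ for all large $k$;
- the crosses of all proper ancestors of $C$ are disjoint from $\Omega$.

The cube $[0,1]^n$ is trapping. We use the following observation. If the winner of a late long iteration is $(d',E)$, then $x^{k+1}$ lies within $h_{\ell_k}$ of $X(C_{d'}(y^k))$. Hence a fixed cube whose cross is disjoint from $\Omega$ can play the role of $C_{d'}(y^k)$ for only finitely many winners.

*Claim 1. If $C$ is trapping and $X(C)\cap\Omega=\emptyset$, then one of the children of $C$ is trapping.*

For large $k$, the distance from $x^k$ to $X(C)$ is bounded away from zero. By (5), the segment $[x^k,y^k]\subseteq C$ then misses $X(C)$. Thus $x^k$ and $y^k$ lie in the same child $C^+$ of $C$ and in no other child, and $C_{d+1}(y^k)=C^+$.

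The next iterate is either $y^k$ or the point of a winner $(d',E)$. In the second case the observation gives $d'\ge d+1$ for large $k$, so that $E\subseteq C_{d'}(y^k)\subseteq C^+$. In both cases $x^{k+1}\in C^+$. Hence $C^+$ eventually does not depend on $k$, which proves the claim.

If Claim 1 can be applied indefinitely, the iterates eventually lie in cubes of arbitrarily small diameter, and they converge. Otherwise there is a trapping cube $C$, of depth $d$, for which

$$\Omega'=X(C)\cap\Omega\ne\emptyset.$$

For $j>d$, let $G_j$ be the cube of smallest index among the cubes of depth $j$ that are contained in $C$ and meet $\Omega'$.

*Claim 2. For each $j>d$, all sufficiently late long iterations satisfy $x^{k+1}\in G_j$.*

Fix $u\in G_j\cap\Omega'$, and let $k$ be a late long iteration with $D_{\ell_k}\ge j$. Choose a mesh cube $E'\subseteq G_j$ containing $u$. Then $(d,E')$ is a candidate, and $F(u)\leqq F^*\leqq F(x^{k+1})$. By Lemma 4.2, the rank of the winner is at most that of $(d,E')$. In particular, the winner is a candidate $(d',E)$ with $d'\le d$.

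The observation excludes $d'<d$ for large $k$, so $d'=d$. Let $G\subseteq C$ be the cube of depth $j$ containing $E$. The inequality between the ranks and the inheritance of the index order show that the index of $G$ is at most that of $G_j$.

Suppose that a fixed $G$ of strictly smaller index occurred infinitely often. The corresponding points $x^{k+1}$ lie in $G$, and their distances to $X(C)$ and to $\Omega$ tend to zero. They would have an accumulation point in $G\cap\Omega'$, contrary to the choice of $G_j$. There are finitely many cubes of depth $j$, so eventually $G=G_j$. This proves the claim.

Since $G_j$ has diameter $2^{-j}$, the points produced by long iterations form a Cauchy sequence. The assertion for convex $F$ follows from the comment after Definition 2.1. □

**Remark 1.** If every $F_i$ is strongly convex with modulus $\mu>0$, then Step 5 is executed only finitely often. Indeed, if level $\ell\ge2$ starts at $x^k$, then $\theta(x^k)\le2\varepsilon_\ell$. Every feasible $y$ with $F(y)\leqq F(x^k)$ satisfies $\frac\mu2|y-x^k|^2\le\theta(x^k)$. As $\varepsilon_\ell=o(r_\ell^2)$, the iteration is short for all large $\ell$.

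## 5. Unconstrained and sign constrained multiobjective optimization problems

Now let $\mathcal P$ be any nonempty polyhedron, for instance $\mathbb R^n$ or the nonnegative orthant. Choose $\Gamma>2\|x^0\|$ and apply Algorithm 4.1 with mesh (M1) to $\mathcal P\cap[-\Gamma,\Gamma]^n$, rescaled to the unit cube. Whenever an iterate has norm greater than $\Gamma/2$, double $\Gamma$ and restart from that iterate.

**Corollary 5.1.** *For continuously differentiable $F$, the resulting sequence is feasible and decreases every objective whenever it moves. It is either unbounded or convergent to a substationary point of (LMOP). In particular, it converges if $\{x\in\mathcal P:F(x)\leqq F(x^0)\}$ is bounded.*

**Proof.** Feasibility and monotonicity follow from Lemma 4.1. Infinitely many restarts make the sequence unbounded.

If there is a last restart, or none, Theorem 4.3 gives a limit $x^*$ with $\|x^*\|\le\Gamma/2$ that is substationary for the truncated problem. The inequality $w^TJF(x^*)(y-x^*)\ge0$ then holds for all $y\in\mathcal P$ near $x^*$. By convexity of $\mathcal P$, it holds for all $y\in\mathcal P$. □

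## 6. The cost of convergence

A *deterministic first-order method* is given $\mathcal P$ and $x^0$. It evaluates $F$ and $JF$ at query points $y_1,y_2,\ldots\in\mathcal P$, each determined by the previous answers. After every evaluation it declares one of the points queried so far to be its current iterate. A method that stops is regarded as repeating its last query and iterate.

Let $N_F(\varepsilon)$ be the number of evaluations after which the current iterate is $\varepsilon$-substationary for the first time, with $N_F(\varepsilon)=\infty$ if this never happens. Arithmetic operations and linear programs are not counted. Throughout this section $n\ge2$.

### 6.1. Upper bound

**Theorem 6.1.** *Let $\mathcal P\subseteq[0,1]^n$ and let the gradients be $L$-Lipschitz. Put*

$$\Delta=F_1(x^0)-\min_{\mathcal P}F_1,\qquad \gamma=\min\Big\{\frac12,\frac{1-\beta}{2L}\Big\}.$$

*The iterates of Algorithm 4.1 with mesh (M2) converge to a substationary point, and for $0<\varepsilon\le1/2$,*

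$$N_F(\varepsilon)\le1+\frac{16\Delta}{\beta\gamma\,\varepsilon^2}+\log_2\frac2{\gamma\varepsilon}+\kappa_n\,\varepsilon^{-(n-1)/2}\Big(\log_2\frac1\varepsilon\Big)^{2n-1},$$

*where $\kappa_n$ depends only on $n$.*

**Proof.** Convergence is Theorem 4.3. Let $\ell=\lceil\log_2(1/\varepsilon)\rceil$, so that $\varepsilon/2<\varepsilon_\ell\le\varepsilon$. We count the evaluations, other than the one at $x^0$, up to the end of level $\ell$.

By (6), the step size is halved during these levels only when $Lt>(1-\beta)\varepsilon_\ell$. Moreover, $r_\ell\ge\varepsilon_\ell/2$. Hence $t\ge\gamma\varepsilon_\ell$ throughout. Since $t$ never increases, at most $\log_2(2/(\gamma\varepsilon))$ trial points are rejected.

By (5), each accepted step accounts for a decrease of $F_1$ of at least $\beta\gamma\varepsilon_\ell^2/2$. There are therefore at most $8\Delta/(\beta\gamma\varepsilon^2)$ accepted steps. Each long iteration contains an accepted step, so the same bound applies to the evaluations at the points $z$ in Step 5.

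It remains to count the anchors. At level $j$, all crosses used lie in at most $n2^{D_j}\le nj$ grid hyperplanes. Each of these meets $2h_j^{-(n-1)}$ mesh cubes, and $h_j^{-1}\le2\cdot2^{j/2}j^2$. Anchors are stored, so level $j$ requires at most

$$n2^n\,j^{2n-1}\,2^{j(n-1)/2}$$

evaluations at anchors. Summing over $j\le\ell$ gives the last term. □

### 6.2. Lower bound

We take $\mathcal P=[0,1]^n$ and $F=(f,\dots,f)^T$, with any number $m$ of objectives. In this case $\theta$ equals

$$\theta_f(x)=\max_{y\in\mathcal P}\nabla f(x)^T(x-y).$$

Clearly $|\theta_f(x)-\theta_g(x)|\le\|\nabla f(x)-\nabla g(x)\|_1$. For $g\in C^2(\mathbb R^n)$ put

$$\|g\|_*=\max_{x\in\mathcal P}\Big(|g(x)|+\|\nabla g(x)\|_1+\sum_{i,j}|\partial_i\partial_jg(x)|\Big).$$

If $\|f\|_*\le1$, the gradients are $1$-Lipschitz and $\Delta\le2$.

The construction maintains a flat region of stationary points that joins two distant locations and has not been queried. A gentle ramp leaves approximately stationary points near only one of the locations. Thin ridges make each query nonstationary. Finally, a narrow channel that avoids all queries restores the connection to the other location.

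Say that a $C^1$ function $g\ge0$ on an open set *increases from $p$* if $(x-p)^T\nabla g(x)>0$ wherever $g(x)>0$. Its gradient vanishes at its zeros, so sums of functions that increase from $p$ have the same property. For $p\in\mathcal P$, such a function satisfies $\theta_g(x)>0$ at every feasible $x$ with $g(x)>0$. We need three examples.

**(a) Convex functions.** A convex $g\ge0$ with $g(p)=0$ increases from $p$, because $(x-p)^T\nabla g(x)\ge g(x)$.

**(b) Products.** If $g$ increases from $p$ and vanishes near $p$, the property is preserved on multiplying $g$ by a smooth nonnegative function of the direction $\pi_p(x)=(x-p)/|x-p|$.

**(c) Ridges.** Let $|u|=1$, $\kappa>1$ and $v\in\mathbb R^n$. Define

$$\Lambda=\{z:\kappa u^Tz>|z|\},\qquad \varphi(x)=\kappa u^T(x-v)-|x-v|,\qquad g=(\varphi_+)^3.$$

The set $\Lambda$ is an open convex cone around $u$, whose aperture tends to zero as $\kappa\downarrow1$. The *ridge* $g$ has support $v+\overline\Lambda$. It is $C^2$ away from $v$, and also at $v$ by homogeneity of degree three. If $p\in v-\Lambda$ and $x\ne v$, then

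$$(x-p)^T\nabla\varphi(x)\ge\varphi(x)+\kappa u^T(v-p)-|v-p|>\varphi(x).$$

Thus $g$ increases from every $p\in v-\Lambda$. For such $p$ its support lies in $p+\Lambda$, and in particular does not contain $p$.

Fix a deterministic first-order method, a starting point, and a function $H:(0,1)\to(0,\infty)$ with

$$\liminf_{\varepsilon\to0}\ \varepsilon^{(n-1)/2}H(\varepsilon)=0. \tag{7}$$

A *state* $(f,K,a,b,T)$ consists of a function $f\in C^2(\mathbb R^n)$, a solid ellipsoid $K\subset\operatorname{int}\mathcal P$, distinct points $a,b\in\operatorname{int}K$ and an integer $T\ge0$, such that:

- near $K$, the function $f$ coincides with a nonnegative convex function whose zero set is $K$;
- $\theta_f>0$ on $\mathcal P\setminus K$;
- the first $T$ queries of the method on $f$ lie outside $K$.

**Lemma 6.2.** *For every state $(f,K,a,b,T)$ and every $\sigma\in(0,1)$, there are $\varepsilon\in(0,\sigma)$ and a state $(f',K',a',b',T')$ with the following properties.*

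1. *$\|f'-f\|_*\le\sigma$, and $f'=f$ outside $\mathcal P$ and near the first $T$ queries.*
2. *$|a'-a|\le\sigma$, $|b'-b|\le\sigma$ and $T'\ge\max\{H(\varepsilon),T+1\}$.*
3. *If one of the first $T'$ queries on $f'$ satisfies $\theta_{f'}\le\varepsilon$, then it lies in $B(a,\sigma)$ and differs from all of the first $T$ queries.*

**Proof.** *Choice of parameters.* Choose $0<\rho\le\sigma/2$ so that $B(a,2\rho)$ and $B(b,\rho)$ are disjoint subsets of $\operatorname{int}K$. Choose an open set $U\supset K$ on which $f$ coincides with the convex function in the definition of a state, and a smooth function $\chi:\mathbb R^n\to[0,1]$ equal to $1$ on $U$. By taking $U$ small, we arrange that the support of $\chi$ lies in $\operatorname{int}\mathcal P$ and contains none of the first $T$ queries. Put

$$c_0=\min_{\mathcal P\setminus U}\theta_f>0,\qquad c=\tfrac14\min\{\sigma,c_0\},\qquad R(x)=2\left(\frac{(|x-a|^2-\rho^2)_+}{3\rho^2}\right)^3.$$

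The ramp $R$ is convex and $C^2$. It vanishes exactly on $B(a,\rho)$, and $R\ge2$ outside $B(a,2\rho)$.

Fix a smooth $\psi:\mathbb R^n\to[0,1]$ that equals $1$ on $B(0,1/2)$ and is supported in $B(0,1)$. For $p\in B(a,\rho/2)$, $|\xi|=1$ and $0<\delta\le1$, let

$$\zeta(x)=\psi\big((\pi_p(x)-\xi)/\delta\big).$$

On the support of $R$ we have $|x-p|\ge\rho/2$. Hence $\chi R\zeta$ is $C^2$, and there is a constant $c_1$, independent of $p$, $\xi$ and $\delta$, with

$$\|\chi R\zeta\|_*\le c_1\delta^{-2},\qquad \max_{\mathcal P}\|\nabla(\chi R\zeta)\|_1\le c_1\delta^{-1}. \tag{8}$$

Fix $M>0$ with $c_1/M^2\le\sigma/4$, and set

$$\delta=M\sqrt\varepsilon,\qquad T'=\max\{\lceil H(\varepsilon)\rceil,T+1\}.$$

By (7), $T'\delta^{n-1}$ tends to zero along a sequence of values $\varepsilon\to0$. We can therefore choose $\varepsilon<c$ such that

$$\delta\le1,\qquad \varepsilon\|\chi R\|_*\le c,\qquad c_1\varepsilon/\delta\le c,$$

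and such that no $T'$ caps of radius $2\delta$ on the unit sphere cover a cap of radius $\rho/\sqrt n$. Radii of caps refer to the Euclidean distance, and the last requirement follows by comparing areas.

*Answering the queries.* Start with $g=f+\varepsilon\chi R$ and $O=\operatorname{int}B(a,\rho/2)$. We answer queries $T+1,\dots,T'$ in turn, adding ridges to $g$ and shrinking $O$. We maintain the following properties:

- $O$ is nonempty and open;
- on $U$, each of $f$, $R$ and the ridges added so far increases from every $p\in O$;
- no previous query is a zero of $g$ in $U$.

They hold initially by (a).

If the next query $y$ is not a zero of $g$ in $U$, answer it with $g$. Otherwise $y$ differs from all previous queries. Since $n\ge2$, we can choose $p\in O\setminus\{y\}$ so that the line through $p$ and $y$ contains no previous query. Form the ridge $g_y$ with $u=\pi_p(y)$ and $v=(p+y)/2$. Take $\kappa$ so close to $1$ that its support contains no previous query and the unit vectors in $\Lambda$ form a set of diameter at most $\delta$.

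Add $\mu\chi g_y$ to $g$, where $\mu>0$ and $\mu\|\chi g_y\|_*\le c/T'$. Replace $O$ by $O\cap(v-\Lambda)$, which still contains $p$, and answer the query with the new $g$. By (c), and since $g_y(y)>0$, the three properties persist. The function is unchanged near the previous queries.

From now on, $g$ denotes the final function and $p$ a fixed point of the final set $O$. The queries $y_1,\dots,y_{T'}$ are those made by the method on $g$. Since $g$ vanishes near $p$, none of them equals $p$.

On $\mathcal P\setminus U$ we have $\theta_g\ge c_0-2c>\varepsilon$. On $U\setminus B(a,2\rho)$, property (a) gives

$$\theta_g(x)\ge(x-p)^T\nabla g(x)\ge\varepsilon R(x)\ge2\varepsilon.$$

Any query with $\theta_g\le\varepsilon$ thus lies in $B(a,2\rho)\subset K$, and so it differs from the first $T$ queries. The remaining modifications vanish near all $T'$ queries. This will give property 3.

*Opening a channel.* Choose a unit vector $\xi$ with

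$$|\xi-\pi_p(b)|\le\rho/\sqrt n,\qquad |\xi-\pi_p(y_t)|>2\delta\quad(T<t\le T').$$

Put $b'=p+|b-p|\,\xi$. Since $|b-p|\le\sqrt n$, we have $b'\in B(b,\rho)$.

By (c), the support of a ridge created at $y_t$ is seen from $p$ in directions within $\delta$ of $\pi_p(y_t)$. Consequently the cone $\{x\ne p:|\pi_p(x)-\xi|\le\delta\}$ contains none of the new queries and meets none of the ridge supports. Define

$$\tilde g=g-\varepsilon\chi R\zeta.$$

Then $\tilde g=g$ near all $T'$ queries. By (8), $\|\tilde g-g\|_*\le\sigma/4$, and $\theta_{\tilde g}\ge c_0-3c>0$ on $\mathcal P\setminus U$.

On $U$, the function $\tilde g$ is the sum of $f$, $\varepsilon R(1-\zeta)$ and positive multiples of the ridges. It increases from $p$ by (a)–(c). Its zero set $Z$ in $U$ is a compact subset of $K$ that contains no query, and $\theta_{\tilde g}>0$ on $\mathcal P\setminus Z$.

The segment $[p,b']$ lies in $\operatorname{int}Z$. Indeed, it lies in $\operatorname{int}K$ and misses the ridge supports. Moreover, $R=0$ near $p$, and $\zeta=1$ near every other point of the segment.

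*Restoring a state.* Choose an ellipsoid $K'=\{Q\le1\}\subset\operatorname{int}Z$, with $Q$ a convex quadratic function, that contains $p$ and $b'$ in its interior. Choose an open set $U'$ with $Z\subset U'\subseteq U$ and a smooth $\chi':\mathbb R^n\to[0,1]$ equal to $1$ on $U'$, whose support lies in $\operatorname{int}\mathcal P$ and contains none of the $T'$ queries. Set

$$f'=\tilde g+\mu'\chi'\big((Q-1)_+\big)^3,\qquad a'=p.$$

Take $\mu'>0$ so small that the added term has $\|\cdot\|_*$-norm less than both $\sigma/4$ and $\min_{\mathcal P\setminus U'}\theta_{\tilde g}$.

Then $\theta_{f'}>0$ on $\mathcal P\setminus U'$. On $U'$, the function $f'$ increases from $p$ and has zero set $K'$. Hence $\theta_{f'}>0$ on $\mathcal P\setminus K'$. On $\operatorname{int}Z$, it equals the convex function $\mu'((Q-1)_+)^3$. Thus $(f',K',a',b',T')$ is a state.

The ramp, the ridges taken together, the channel and the last term each have norm at most $\sigma/4$. This proves property 1, and property 2 holds by construction. □

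**Theorem 6.3.** *Let $n\ge2$, $m\ge1$ and $\mathcal P=[0,1]^n$, and let $H$ satisfy (7). For every deterministic first-order method and every starting point, there is $f\in C^2(\mathbb R^n)$ with $\|f\|_*\le1$ such that, on $F=(f,\dots,f)^T$, at least one of the following holds:*

1. *the iterates do not converge;*
2. *$N_F(\varepsilon)>H(\varepsilon)$ for arbitrarily small values of $\varepsilon$.*

**Proof.** Let $o$ be the center of the cube. We start from the state with

$$K=B(o,2/5),\quad a=o+e^1/4,\quad b=o-e^1/4,\quad T_0=0,\quad f_0=\mu\big((|x-o|^2-4/25)_+\big)^3,$$

where $\mu>0$ is so small that $\|f_0\|_*\le1/2$. For $j=1,2,\dots$ apply Lemma 6.2 with $\sigma_j=2^{-j-5}$, interchanging the two marked points after each application. Denote the resulting functions, tolerances and query counts by $f_j$, $\bar\varepsilon_j$ and $T_j$.

The functions $f_j$ converge in $C^2$ to some $f$ with $\|f\|_*\le1$. The values and gradients of $f$ and $f_j$ agree at the first $T_j$ queries. Hence the method behaves identically on these two functions during the first $T_j$ evaluations.

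Suppose that the second alternative fails. For all large $j$, an $\bar\varepsilon_j$-substationary iterate is then declared within the first $T_j$ evaluations. By property 3 of Lemma 6.2, it is declared after evaluation $T_{j-1}$ and lies within $\sigma_j$ of the point $a$ used in the $j$-th application.

Since $\sum_j\sigma_j=1/32$, this iterate lies within $1/16$ of $o+e^1/4$ for odd $j$, and within $1/16$ of $o-e^1/4$ for even $j$. As $T_j\to\infty$, the iterates do not converge. □

**Corollary 6.4.** *Consider deterministic first-order methods on $[0,1]^n$, $n\ge2$, whose iterates converge for every $F$ with $1$-Lipschitz gradients and $\Delta\le2$. For each such method there is $c>0$ such that, over this class,*

$$\sup_FN_F(\varepsilon)\ge c\,\varepsilon^{-(n-1)/2}\qquad\text{for all small }\varepsilon.$$

*For $n\ge5$, Algorithm 4.1 with mesh (M2) attains this order up to the factor $\log^{2n-1}(1/\varepsilon)$. A method of this kind with complexity $O(\varepsilon^{-2})$ exists if $n\le4$ and does not exist if $n\ge6$.*

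**Proof.** Let $H(\varepsilon)=\sup_FN_F(\varepsilon)$. This function is nonincreasing in $\varepsilon$. If it is infinite somewhere, the lower bound is trivial. Otherwise, if the lower bound failed, $H$ would satisfy (7), and both alternatives of Theorem 6.3 would be impossible. The remaining assertions follow from this bound and Theorem 6.1. □

**Remark 2.** Theorem 6.3 produces a single problem for all tolerances. For $n\ge6$, take $H(\varepsilon)=\varepsilon^{-9/4}$. It follows that a deterministic first-order method satisfying $N_F(\varepsilon)=O(\varepsilon^{-2})$ on every $C^2$ problem, even with a constant depending on $F$, has nonconvergent iterates on some $C^2$ problem. This applies whatever rule is used for the directions and step sizes, and whether or not the method is monotone.

## 7. Conclusions and further research plans

For continuously differentiable multiobjective problems on polytopes, linear programming subproblems suffice to generate a feasible monotone sequence that converges to a substationary point. For Lipschitz gradients and fixed $n\ge5$, the best evaluation complexity of a deterministic method with convergent iterates is $\varepsilon^{-(n-1)/2}$, up to logarithmic factors.

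These results are theoretical. The relocation step is affordable only in small dimension, and it solves one linear program per candidate, which our evaluation count does not include.

Several questions remain open. The logarithmic gap leaves undecided whether $O(\varepsilon^{-2})$ is attainable for $n=5$. For $n=2,3,4$ we locate the optimal exponent only between $(n-1)/2$ and $2$. Finally, the lower bound adapts the objective to the queries and does not cover randomized methods.
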